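# LAVRENTIEV GAPS AND THE VARIATION BOUND IN THE IMPULSIVE MINIMUM TIME PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the impulsive minimum time problem with a fixed initial state, we ask for which bounds $K$ on the total variation of the control there can be a gap between regular and impulsive controls. Under small time local controllability by regular controls, these values form a countable set. Under Petrov's condition, with $C^{1,1}$ dynamics and a target having the interior sphere property, they obey a square root law. In particular, on bounded ranges of $K$ where the minimum time is bounded, their closure has dimension at most $1/2$. On the normalized range $]1,2]$ we prove converse statements, which characterize the positions and sizes of the gaps. Finally, we show that algebraic data do not improve these bounds. We construct two bilinear systems with polyhedral targets, both satisfying Petrov's condition. In the first, the gaps in $]1,2[$ occur exactly at the dyadic rationals. In the second, the target has the interior sphere property and the gaps in $]1,2]$ are dense in a Cantor set of Hausdorff dimension $1/2$.

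*2020 Mathematics Subject Classification.* Primary: 49N25; Secondary: 49J15, 93B03.

*Key words and phrases.* Impulsive control, minimum time, Lavrentiev phenomenon, bilinear systems, critical values.

## 1. Introduction

Consider the problem of steering the system

$$\dot x=f(x,u,v)+\sum_{i=1}^m g_i(x,u,v)\,\dot u_i,\qquad (x,u)(0)=(\bar x_0,\bar u_0),\tag{1}$$

to a closed target $\mathcal S\subset\mathbb R^n\times U$ in least time, subject to

$$u(t)\in U,\qquad v(t)\in V,\qquad \operatorname{Var}(u)\le K.$$

The initial state is fixed throughout, and we call $K$ the *budget*. Let $T_{ac}(K)$ be the infimum over absolutely continuous $u$, and let $T(K)$ be the infimum over impulsive controls. We study the set of *gap budgets*

$$\mathcal G:=\{K>0:\ T(K)<T_{ac}(K)\}.$$

Motta [9, Thm. 4.4 (ii), Prop. 2 (ii)] proved that $K\notin\mathcal G$ if the system is locally controllable to the target and

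$$T(K')=T(K)\quad\text{for some }K'<K.\tag{2}$$

Condition (2) says that part of the budget is not needed. It leaves out the case in which more variation always saves time. Our aim is to determine how much can be said without it.

In Section 2 we first observe that (2) can be replaced by left continuity of $T$, so that $\mathcal G$ is countable. We then assume Petrov's condition, $C^{1,1}$ dynamics and an interior sphere property. At a gap budget, a small extra variation $\varepsilon$ then lowers the minimum time by at least $c\sqrt\varepsilon$, or down to zero (Theorem 2.2). This gives the bound $1/2$ on the dimension of the closure of $\mathcal G$, on bounded ranges where $T$ is bounded. In Section 3 we show that, on $]1,2]$, there are no other restrictions (Theorem 3.1).

The targets of Section 3 are built from the prescribed set of gaps. One might therefore expect $\mathcal G$ to be finite, or at least much smaller, when all the data are algebraic. Section 4 shows that this is false. For bilinear systems with a scalar impulsive control and polyhedral targets, $\mathcal G$ can be dense in an interval, and under the interior sphere property the dimension $1/2$ is attained (Theorem 4.1).

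We now comment on earlier work. The no-gap results of [13, 10, 11, 12] concern a single value of $K$ and relate gaps to abnormal extremals of first or higher order. We know of no earlier description of the set $\mathcal G$. The exponent $1/2$ is familiar from critical values of $C^2$ functions of one variable [1] and of planar distance functions [3]. Reachable sets and value functions that fail to be subanalytic were exhibited in [8].

The construction in Section 4 uses the cubic from Kupka's counterexample to the Morse–Sard theorem ([5]; see also [6]). Kupka's map has recently been placed inside a sub-Riemannian end-point map in [7], and a choice between two branches over each lobe of a function appears in [15]. Those papers concern critical values. Here we need polynomial data and a global error bound valid for every control (Proposition 1). We obtain it by an adjoint correction, an idea borrowed from numerical analysis [14]. The passage from polynomial to bilinear systems is classical (see e.g. [4]).

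### 1.1. Notation and preliminaries

We assume throughout:

**(A0)** $U$ is closed and convex, with relative interior $D$, and $V$ is compact. The maps $f,g_i$ are continuous, and locally Lipschitz and of at most linear growth in $(x,u)$, uniformly in $v$. The target $\mathcal S\subset\mathbb R^n\times D$ is closed and has compact boundary.

Replacing $\mathbb R^m$ by the affine hull of $U$, we regard $D$ as open. Put $z=(x,u)$, $F(z,v)=(f,0)$ and $G(z,v)w=(\sum_i g_iw_i,\,w)$. A *process* is a solution, on a compact interval, of

$$z'=F(z,v)\,w_0+G(z,v)\,w,$$

where $w_0\ge0$, $w$ and $v\in V$ are bounded and measurable, and $u$ remains in $U$. Its *duration* is $\int w_0$ and its *variation* is $\int|w|$. It is *regular* if $w_0>0$ a.e. Unless otherwise stated, processes start at $(\bar x_0,\bar u_0)$.

By [9, Sect. 2], $T(K)$ is the infimum of the durations of the processes that end in $\mathcal S$ and have variation at most $K$. The same infimum over regular processes is $T_{ac}(K)$. The function $T$ is nonincreasing, and $T(K^-)$ denotes its left limit.

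Let $N_{\mathcal S}(z)$ be the limiting normal cone. It has closed graph, and a limiting normal to a finite union of closed sets is a limiting normal to one of them. We use the following hypotheses.

**(A1)** For every $\varepsilon>0$, each point of $\mathbb R^n\times U$ close enough to $\mathcal S$ can be steered to $\mathcal S$ by a regular process with duration and variation at most $\varepsilon$.

**(A2)** For every $z\in\partial\mathcal S$ and $p\in N_{\mathcal S}(z)\setminus\{0\}$, there are $v\in V$ and $w\in\mathbb R^m$ such that $p\cdot F(z,v)<0$ or $p\cdot G(z,v)w<0$.

**(A3)** The derivatives $D_xf$, $D_xg_i$ exist and are locally Lipschitz in $x$, uniformly for $(u,v)$ in compact sets. There is $r>0$ such that each point of $\partial\mathcal S$ belongs to a closed ball of radius $r$ contained in $\mathcal S$.

Hypothesis (A1) follows from the controllability assumed in [9, Thm. 4.4 (ii)]. Hypothesis (A2) is Petrov's condition [9, (48)], with $p$ tested against the full velocity of $(x,u)$. It implies (A1), as in the proof of [9, Prop. 2]. Indeed, by compactness the inward velocities can be chosen uniformly inward and with $w_0$ bounded away from zero. Then [2, Thm. 8.2.3] bounds the length of the parameter interval needed to reach $\mathcal S$ from nearby points by a multiple of their distance from $\mathcal S$.

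For $\Gamma\subset\mathbb R$ we set

$$\mathcal V(\Gamma):=\sup\Big\{\sum_{j=1}^{N-1}\sqrt{K_{j+1}-K_j}\ :\ K_1<\dots<K_N\text{ in }\Gamma\Big\},\qquad \mathcal V(\emptyset):=0.$$

Clearly $\mathcal V(\overline\Gamma)=\mathcal V(\Gamma)$. An $\varepsilon$-separated subset of $\overline\Gamma$ has at most $1+\mathcal V(\Gamma)\varepsilon^{-1/2}$ points. Hence, if $\mathcal V(\Gamma)<\infty$, the set $\overline\Gamma$ has upper box dimension at most $1/2$. In particular it is null and nowhere dense.

## 2. Restrictions on the gap budgets

### 2.1. Countability

The first statement is a small modification of the argument for [9, Thm. 4.4].

**Theorem 2.1.** *Assume (A0), (A1). Then*

$$T(K)\le T_{ac}(K)\le T(K^-)\qquad\forall K>0.$$

*Hence $\mathcal G$ is countable. If $T(K_0)<\infty$, then $\sum_{K>K_0}\big(T_{ac}(K)-T(K)\big)\le T(K_0)$.*

*Proof.* Let $K'<K$ satisfy $T(K')<\infty$, and let $0<\varepsilon<K-K'$. Take a process ending in $\mathcal S$ with variation at most $K'$ and duration at most $T(K')+\varepsilon$. Replacing $w_0$ by $w_0+\lambda$ gives a regular process with the same $u$. As $\lambda\to0^+$, its duration and end point converge to the original ones. For small $\lambda$ we complete it by (A1), and obtain $T_{ac}(K)\le T(K')+3\varepsilon$. This proves the upper bound. The rest follows from the definitions and the monotonicity of $T$. $\square$

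**Remark 1.** Controllability cannot be omitted. In [9, Example 4.2] every trajectory satisfies $x_1-u_1=t$, while the target requires $x_1=u_1=0$. Thus $T(K)=0$ and $T_{ac}(K)=+\infty$ for all $K\ge1$. In particular, the closing assertion of that example, that the gap disappears for $K>1$, does not hold as printed.

### 2.2. A square root law

The next result requires neither convexity of the velocity sets nor existence of optimal controls.

**Theorem 2.2.** *Assume (A0), (A2), (A3). For every $\Theta>0$ there is $c>0$ with the following property. If $0<K\le\Theta$, $T(K)\le\Theta$ and $T(K)<T(K^-)$, then*

$$T(K+\varepsilon)\le\max\{T(K)-c\sqrt\varepsilon,\ 0\}\qquad\forall\varepsilon\in[0,\Theta].\tag{3}$$

*Proof.* We may suppose that $t_*:=T(K)>0$.

*Step 1.* No process with variation at most $K$ and duration less than $T(K^-)$ ends in the interior of $\mathcal S$. Otherwise, replace $w$ by $(1-\lambda)w$. The new component $\lambda\bar u_0+(1-\lambda)u$ stays in $U$, and for small $\lambda>0$ the end point stays in $\mathcal S$. Then $T((1-\lambda)K)<T(K^-)$, which is impossible.

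*Step 2.* For each $z\in\partial\mathcal S$ there is a unit vector $p\in N_{\mathcal S}(z)$ with $\overline B(z-rp,r)\subset\mathcal S$. To see this, take $y\notin\mathcal S$, a projection $z'$ of $y$ on $\mathcal S$, and the proximal normal $p'=(y-z')/|y-z'|$. The ball given by (A3) at $z'$ does not meet $B(y,|y-z'|)$, so its center is $z'-rp'$. Now let $y\to z$ along a sequence for which $p'$ converges.

*Step 3.* Take processes with variation at most $K$ and durations $t_j\to t_*$, where $t_*\le t_j\le\Theta+1$, ending at points $z_j\in\partial\mathcal S$. Let $p_j$ be given by Step 2, and set

$$\chi_j(z):=p_j\cdot(z-z_j)+\frac{|z-z_j|^2}{2r}.$$

Then $\{\chi_j\le0\}\subset\mathcal S$.

For $|\delta|\le t_*$, replace $w_0$ by $(1-\delta/t_j)w_0$ in the $j$-th process. The component $u$ is unchanged and the duration becomes $t_j-\delta$. Call the new end point $z_j(\delta)$. We have $\int w_0/t_j=1$ and $\int(2w_0+|w|)\le3\Theta+2$. Hence Gronwall's lemma and comparison with the linearized equation give vectors $q_j$ such that

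$$|q_j|\le C,\qquad |z_j(\delta)-z_j-\delta q_j|\le C\delta^2.$$

Here $C$ depends only on $\Theta$ and the data. Enlarging $C$, and writing $\lambda_j:=p_j\cdot q_j$, we obtain

$$|z_j(\delta)-z_j|\le C|\delta|,\qquad \chi_j(z_j(\delta))\le\lambda_j\delta+C\delta^2.\tag{4}$$

Fix $\delta\in\,]0,t_*]$ with $t_*+\delta<T(K^-)$. By Step 1, $\chi_j(z_j(\pm\delta))\ge0$ for large $j$, so $|\lambda_j|\le C\delta$. Since $\delta$ can be arbitrarily small, $\lambda_j\to0$.

*Step 4.* Along a subsequence, $z_j\to z_*$ and $p_j\to p_*\in N_{\mathcal S}(z_*)$. We claim that $p_*\cdot F(z_*,v)\ge0$ for all $v$. Otherwise $\nabla\chi_j\cdot F(\cdot,v)<0$ on a fixed neighborhood of $z_*$, for some $v$ and all large $j$. Following this field from $z_j$ for a short time would contradict Step 1.

The pairs $(z,p)$ with $z\in\partial\mathcal S$, $p\in N_{\mathcal S}(z)$, $|p|=1$ and $\min_v p\cdot F(z,v)\ge0$ form a compact set. By (A2), there are therefore $v_*\in V$ and a unit vector $w_*$ such that

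$$p_*\cdot G(z_*,v_*)w_*\le-2\mu,$$

where $\mu>0$ depends only on the data. There is also $\rho>0$, depending only on the data, such that $B(z_*,2\rho)\subset\mathbb R^n\times D$ and, for large $j$,

$$\nabla\chi_j\cdot G(\cdot,v_*)w_*\le-\mu\quad\text{on }B(z_*,2\rho).$$

Put $M:=(C+1)/\mu$. From $z_j(\delta)$, apply the impulse $(w_0,w,v)=(0,w_*,v_*)$ on an interval of length $M\delta^2$. There is $\delta_0>0$, depending only on $\Theta$ and the data, such that this arc stays in $B(z_*,2\rho)$ when $0<\delta\le\min\{\delta_0,t_*\}$ and $j$ is large. By (4) and $\lambda_j\to0$, we have $\chi_j(z_j(\delta))\le(C+1)\delta^2$ for large $j$. Thus the arc ends in $\mathcal S$. Letting $j\to\infty$, we find

$$T(K+M\delta^2)\le t_*-\delta.$$

Inequality (3) follows with $c=\min\{M^{-1/2},\delta_0\Theta^{-1/2}\}$ and $\delta=\min\{c\sqrt\varepsilon,t_*\}$. $\square$

**Corollary 1.** *Assume (A0), (A2), (A3). If $T(K_0)<\infty$ and $K_0<\bar K<\infty$, then $\mathcal V(\mathcal G\cap\,]K_0,\bar K])<\infty$. In particular, the closure of this set has upper box dimension, and hence Hausdorff dimension, at most $1/2$.*

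*Proof.* Take $\Theta=\max\{\bar K,T(K_0)\}$ and gap budgets $K_1<\dots<K_N$ in $]K_0,\bar K]$. By Theorem 2.1, each satisfies $T(K_j)<T(K_j^-)$. For $j+1<N$ we have $T(K_{j+1})\ge T(K_N^-)>0$, so (3) gives

$$c\sqrt{K_{j+1}-K_j}\le T(K_j)-T(K_{j+1}).$$

Therefore $\sum_j\sqrt{K_{j+1}-K_j}\le\Theta/c+\sqrt\Theta$. $\square$

## 3. Problems with prescribed gaps

We say that a problem *realizes* a function $\gamma:\,]1,2]\to[0,\infty[$ if $T(1)<\infty$ and $T_{ac}-T=\gamma$ on $]1,2]$.

**Theorem 3.1.**

(i) *A function $\gamma$ is realized by a problem satisfying (A0), (A2) if and only if $\sum_K\gamma(K)<\infty$.*

(ii) *It is realized by a problem satisfying (A0), (A2), (A3) if and only if $\sum_K\gamma(K)<\infty$ and $\mathcal V(\{\gamma>0\})<\infty$.*

Necessity was proved in Section 2. Sufficiency rests on a scheme that will also be used in Section 4.

### 3.1. A general scheme

Take $m=1$, $U=\mathbb R$, $x=(X,b)$ and

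$$\dot X=A(v)X+a(v),\qquad \dot b=u+\dot u,\qquad (X,b,u)(0)=0,\tag{5}$$

where the first coordinate of $X$ is the time $t$. Given a closed set $\mathcal S_0$ in the space of $(X,b)$, we use the target

$$\mathcal S:=(\mathcal S_0\times\mathbb R)\ \cup\ \{|X|_1+|b|+2|u|\ge\rho\},\tag{6}$$

where $|\cdot|_1$ is the $\ell^1$ norm. The second set makes $\partial\mathcal S$ compact. It is a finite union of half-spaces, whose normals satisfy $p\cdot G=p_b+p_u\ne0$. So (A2) and the interior sphere property need only be checked for $\mathcal S_0$, and only on bounded sets.

Let $E\subset[2,\Theta]\times[1,2]$ be a compact set of points $(\theta,\kappa)$ that meets $\{\kappa=1\}$. Define the closed sets

$$\mathcal A_1:=\bigcup_{(\theta,\kappa)\in E}\{(t,\beta):t\ge\theta,\ \beta\ge\kappa\},\qquad \mathcal A_2:=\bigcup_{(\theta,\kappa)\in E}\{(t,\beta):\beta\ge\kappa+(t-\theta)^2\}.$$

For $K\in[1,2]$ let $\tau_i(K):=\min\{t:(t,K)\in\mathcal A_i\}$. Explicitly,

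$$\tau_1(K)=\min_{(\theta,\kappa)\in E,\ \kappa\le K}\theta,\qquad \tau_2(K)=\min_{(\theta,\kappa)\in E,\ \kappa\le K}\big(\theta-\sqrt{K-\kappa}\big).$$

Both functions take values in $[1,\Theta]$.

**Lemma 3.2.** *Let $i\in\{1,2\}$, and suppose that:*

(a) *whenever a process of duration $t\le\Theta$ ends with $(X,b)\in\mathcal S_0$, one has $(t,b/(1+t))\in\mathcal A_i$;*

(b) *whenever $(t,\beta)\in\mathcal A_i$ and $1\le t\le\Theta$, there is a control $v$ such that $(X(t),b)\in\mathcal S_0$ for all $b\ge(1+t)\beta$.*

*Then, for large $\rho$, one has $T=\tau_i$ on $[1,2]$ and $T_{ac}(K)=\tau_i(K^-)$ for $K\in\,]1,2]$.*

*Proof.* Choose $\rho$ so that no process with duration at most $\Theta$ and variation at most $2$ meets the second set in (6). Along any process, $b=u+\int u\,w_0$. So a process of duration $t$ and variation at most $K$ ends with $b\le(1+t)K$. If it is regular and $t>0$, the inequality is strict, because $u$ is continuous and starts at $0$. By (a), $T(K)\ge\tau_i(K)$ and $T_{ac}(K)\ge\tau_i(K^-)$.

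Conversely, $X$ does not depend on $u$. An initial jump of $u$ to $K$ gives $b=(1+t)K$. For $1\le K'<K$, a steep initial ramp to $K$ gives $b\ge(1+t)K'$ for all $t\ge1$. Applying (b) at $(\tau_i(K),K)$ and at $(\tau_i(K'),K')$ gives $T(K)\le\tau_i(K)$ and $T_{ac}(K)\le\tau_i(K')$. $\square$

We record one case in which $\tau_2$ is explicit. Let $\mathcal C\subset[1,2]$ be compact with $1\in\mathcal C$. Let $\vartheta:\mathcal C\to[2,\Theta]$ be lower semicontinuous, and suppose that

$$\vartheta(\kappa)-\vartheta(\kappa')\ge\sqrt{\kappa'-\kappa}\qquad\text{for }\kappa<\kappa'\text{ in }\mathcal C.\tag{7}$$

If $E$ is the closure of $\{(\vartheta(\kappa),\kappa):\kappa\in\mathcal C\}$, the subadditivity of the square root yields

$$\tau_2(K)=\vartheta(K^*)-\sqrt{K-K^*},\qquad K^*:=\max(\mathcal C\cap[1,K]).\tag{8}$$

### 3.2. Proof of Theorem 3.1

We use (5) with $X=t$. This is a planar linear system without ordinary controls.

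(i) For $\kappa\in[1,2]$ put $\vartheta(\kappa):=2+\sum_{K>\kappa}\gamma(K)$, and let $E$ be the closure of $\{(\vartheta(\kappa),\kappa)\}$. Since $\vartheta$ is nonincreasing and right continuous, $\tau_1=\vartheta$. The closed set

$$\mathcal S_0:=\bigcup_{(\theta,\kappa)\in E}\{t\ge\theta,\ b\ge(1+t)\kappa\}$$

satisfies (a) and (b), so $T_{ac}-T=\gamma$.

This set is mapped into itself by the translations $(0,\lambda)$ and $(\lambda,2\lambda)$, $\lambda\ge0$. Its limiting normals therefore satisfy $p_b\le0$ and $p_t+2p_b\le0$. For $p\neq0$, either $p\cdot G=p_b<0$, or $p_b=0$ and $p\cdot F=p_t<0$. Thus (A2) holds.

(ii) Let $\mathcal C:=\{1\}\cup\overline{\{\gamma>0\}}$. Since $\mathcal V(\mathcal C)<\infty$, this set is null, and its bounded complementary intervals $I$ satisfy $\sum\sqrt{|I|}<\infty$. For $\kappa\in\mathcal C$ put

$$\vartheta(\kappa):=2+\sum_{K>\kappa}\gamma(K)+\sum_{I\subset\,]\kappa,2]}\sqrt{|I|}.$$

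This function is nonincreasing and right continuous on $\mathcal C$. It satisfies (7), because the lengths of the intervals $I\subset\,]\kappa,\kappa'[$ add up to $\kappa'-\kappa$. So (8) applies, and there are three cases.

- If $K\notin\mathcal C$, then $\tau_2$ is continuous at $K$ and $\gamma(K)=0$.
- If $K$ is the right end point of $I=\,]\kappa,K[$, then $\tau_2(K^-)=\vartheta(\kappa)-\sqrt{|I|}=\vartheta(K)+\gamma(K)$.
- If $K$ is a limit from the left of points of $\mathcal C$, then $\tau_2(K^-)=\lim_{\kappa\uparrow K}\vartheta(\kappa)=\vartheta(K)+\gamma(K)$.

In all cases $\tau_2(K^-)-\tau_2(K)=\gamma(K)$. Now apply Lemma 3.2 to

$$\mathcal S_0:=\Big\{b\ge\min_{(\theta,\kappa)\in E}(1+t)\big(\kappa+(t-\theta)^2\big)\Big\}.$$

This is the epigraph of a locally Lipschitz function, so its nonzero limiting normals have $p_b<0$. It is also the union of the epigraphs of a compact family of cubic polynomials, so it has the interior sphere property on bounded sets. Hence (A2) and (A3) hold. $\square$

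## 4. Bilinear systems with polyhedral targets

We call (5) *bilinear* if $A$ and $a$ are affine in $v$ and $V$ is compact and convex. Such problems also satisfy hypotheses (H1) and (H2) of [9], since the drift velocities form a convex set, $g_1$ is constant and $D=\mathbb R$.

**Theorem 4.1.** *There are two bilinear problems of the form (5), with semialgebraic $V$, which satisfy (A0), (A2) and $T(1)<\infty$, and have the following properties.*

(i) *In the first, the target is a finite union of convex polyhedra, $T$ is strictly decreasing on $[1,2]$, and for $K\in\,]1,2]$*

$$T_{ac}(K)-T(K)=\begin{cases}3^{-k}&\text{if }K=1+j2^{-k},\ j\text{ odd},\ k\ge1,\\ 0&\text{otherwise.}\end{cases}$$

(ii) *In the second, the target is the complement of a bounded open convex polytope, so (A3) holds. The closure of $\mathcal G\cap\,]1,2]$ is a Cantor set of Hausdorff dimension $1/2$.*

In the first problem, condition (2) fails at every $K\in\,]1,2]$, and no interval of these budgets is free of gaps. The second shows that the dimension in Corollary 1 cannot be lowered for algebraic data. The proof is given in Subsection 4.2.

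### 4.1. Polynomial functionals that select a Cantor set

For $s>0$ and $j=0,1,2$ let

$$\zeta_j(s):=s^{\sigma_j}e^{c_j(1-1/s)},\qquad \zeta_j(0):=0,\qquad h:=\operatorname{Im}\zeta_0.$$

Here $\sigma_1,\sigma_2\ge5$ and $c_1,c_2\ge0$ are real. For $(\sigma_0,c_0)$ we allow two choices, and denote by $1=s_0>s_1>\cdots$ the zeros of $h$ in $]0,1]$.

- **(I)** $(\sigma_0,c_0)=(2+\mathrm i\omega,0)$ with $\omega=16\pi/\log2$. Then $h=s^2\sin(\omega\log s)$ and $s_k=2^{-k/16}$.
- **(II)** $(\sigma_0,c_0)=(2,\mathrm i\pi)$. Then $h=s^2\sin(\pi/s)$ and $s_k=1/(k+1)$.

The map $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ is Lipschitz on $[0,4]$. For $k\ge1$ put $I_k:=[s_k,s_{k-1}]$, and let $d_k(s)$ be the distance of $s$ from $\partial I_k$. In both cases $s_{k-1}\le2s_k$, and on $I_k$ the argument of the sine has derivative of modulus at least $\pi/(2s_k)$. Therefore

$$|h|\ge s_k\,d_k,\qquad 0<s^2\zeta_i\le(2s_k)^7\qquad\text{on }I_k\quad(i=1,2).\tag{9}$$

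Define

$$\alpha_{i,k}:=\int_{I_k}s^2\zeta_ih^4\,ds,\qquad E_0:=\Big\{\sum_{k\ge1}a_k(\alpha_{1,k},\alpha_{2,k}):\ a_k\in\{0,1\}\Big\}.$$

We regard $\mathbb C^3$ as a real Euclidean space with scalar product $\langle\cdot,\cdot\rangle$. For $Z=(Z_0,Z_1,Z_2)\in\mathbb C^3$ and real $p,y$, let

$$\Phi(p,y):=p\,y^2(3p-2y),\qquad \Psi_i(Z,y):=(\operatorname{Re}Z_i)\,\Phi(\operatorname{Im}Z_0,y)\quad(i=1,2).$$

On $\mathbb C^3$-valued functions define

$$(\mathcal LZ)_j:=s^2Z_j'-(\sigma_js+c_j)Z_j,\qquad (\mathcal M\Lambda)_j:=-s^2\Lambda_j'-\big((3+\bar\sigma_j)s+\bar c_j\big)\Lambda_j.$$

Then $\mathcal L\zeta=0$. For Lipschitz $\Lambda$ and $e$, integration by parts gives

$$\int_0^S s\langle\Lambda,\mathcal Le\rangle\,ds=S^3\langle\Lambda(S),e(S)\rangle+\int_0^S s\langle\mathcal M\Lambda,e\rangle\,ds.\tag{10}$$

An *$L$-path* is an $L$-Lipschitz map $Y=(y,Z,\Lambda^1,\Lambda^2):[0,S]\to\mathbb R\times(\mathbb C^3)^3=\mathbb R^{19}$ with $0\le S\le4$ and $Y(0)=0$. For such a path, set $\hat e:=Z(S)-\zeta(1)-(S-1)\zeta'(1)$ and

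$$P:=(S-1)^2+|\hat e|^2+\int_0^S\Big(|\mathcal LZ|^2+\sum_{i=1}^2\big|\mathcal M\Lambda^i-s\nabla_Z\Psi_i(Z,y)\big|^2+y^2(y-\operatorname{Im}Z_0)^2\Big)ds,$$

$$R_i:=S^3\langle\Lambda^i(S),\hat e\rangle+\int_0^S\Big(s^2\Psi_i(Z,y)-s\langle\Lambda^i,\mathcal LZ\rangle\Big)ds\qquad(i=1,2).$$

The integrands are polynomials in $(s,Y,Y')$, and the other terms are polynomials in $(S,Y(S))$. When $P=0$, one has $Z=\zeta$, and $y$ equals either $0$ or $h$ on each $I_k$. The multipliers $\Lambda^i$ cancel the first order effect of $Z-\zeta$ on $R_i$. This is why the next estimate involves $P$ rather than $\sqrt P$.

**Proposition 1.** *There are $L,C>0$ such that:*

(i) *each point of $E_0$ is the value of $R=(R_1,R_2)$ on an $L$-path with $S=1$ and $P=0$;*

(ii) *every $L$-path satisfies $\operatorname{dist}(R,E_0)\le CP$.*

We prove this in Subsection 4.3.

### 4.2. Proof of Theorem 4.1

*Step 1: a polynomial system.* Let

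$$V:=\operatorname{co}\big(\{0\}\cup\{(1,\eta,\eta\otimes\eta):\ \eta\in\mathbb R^{19},\ |\eta|\le L\}\big),$$

and write $v=(v_0,v_1,v_2)$. This set is compact, convex and semialgebraic.

Let $\ell_0,\ell_1,\ell_2$ be the integrands of $P,R_1,R_2$. As functions of $\eta=Y'$, the first is convex and quadratic, and the others are affine. Thus

$$\ell_i(s,Y,\eta)=\hat\ell_i\big(s,Y,(1,\eta,\eta\otimes\eta)\big),$$

where $\hat\ell_i(s,Y,v)$ is linear in $v$ and polynomial in $(s,Y)$. Consider, with zero initial data,

$$\dot t=1,\qquad\dot s=v_0,\qquad\dot Y=v_1,\qquad\dot J_i=\hat\ell_i(s,Y,v)\quad(i=0,1,2).\tag{11}$$

Let $\hat P,\hat R_1,\hat R_2$ be the polynomials in $(s,Y,J)$ obtained from $P,R_1,R_2$ by writing $s$, $Y$ and $J_i$ in place of $S$, $Y(S)$ and the integrals.

Take a process of duration at most $4$, so that the right-hand sides of (11) are multiplied by $w_0$. On $V$ we have $0\le v_0\le1$ and $|v_1|\le Lv_0$, and $v_0=0$ only for $v=0$. Hence $Y$, as a function of $s$, is an $L$-path. Where $v_0>0$, Jensen's inequality gives

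$$\hat\ell_0(s,Y,v)\ge v_0\,\ell_0(s,Y,v_1/v_0),$$

and equality holds for $\ell_1,\ell_2$. After the change of variable to $s$, the end point satisfies $\hat P\ge P$ and $\hat R=R$. By Proposition 1,

$$\operatorname{dist}(\hat R,E_0)\le C\hat P.\tag{12}$$

Moreover, at any time $t\ge1$, each point of $E_0$ is a value of $\hat R$ with $\hat P=0$. It suffices to follow the path of Proposition 1 (i) on $[0,1]$ and then take $v=0$.

*Step 2: the targets.* Put $\hat\theta:=4-\lambda_1\hat R_1$ and $\hat\kappa:=1+\lambda_2\hat R_2$, and let $E$ be the corresponding affine image of $E_0$. The constants $\lambda_1,\lambda_2>0$ will be chosen so that $E\subset[3,4]\times[1,2]$. Note that $(4,1)\in E$. For (i) and (ii), respectively, take

$$\mathcal S_0:=\big\{t\ge\hat\theta+M\hat P,\ \ b\ge(1+t)(\hat\kappa+M\hat P)\big\},\tag{13}$$

$$\mathcal S_0:=\big\{b\ge(1+t)\big(\hat\kappa+(t-\hat\theta)^2+M\hat P\big)\big\}.\tag{14}$$

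Up to time $4$, the quantity $\hat\theta$ is bounded, and by (12) the point $(\hat\theta,\hat\kappa)$ lies within $C'\hat P$ of $E$. So, for large $M$, condition (a) of Lemma 3.2 holds with $\Theta=4$, for $\mathcal A_1$ and $\mathcal A_2$ respectively. Condition (b) follows from the end of Step 1.

*Step 3: the bilinear form.* Give weight $1$ to $t$, $s$ and the coordinates of $Y$. Give each $J_i$ a weight larger than the degrees of all the $\hat\ell_i$ in $(s,Y)$. Let $X$ list the nonconstant monomials of weight at most $N$, starting with $t$. Along (11), the derivative of a monomial is a combination of monomials of lower weight, with coefficients affine in $v$. Hence $\dot X=A(v)X+a(v)$ and $X(0)=0$, with $A,a$ affine in $v$.

For large $N$, the inequalities in (13) and (14) are affine in $(X,b)$. We use them to define $\mathcal S_0$ in the whole space, and define $\mathcal S$ by (6).

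The set (14) is a half-space whose normal has $p_b<0$. So (A2) holds, and the complement of $\mathcal S$ is a bounded open convex polytope.

The set (13) is the intersection of two half-spaces. A nonzero normal either has $p_b<0$ or is a positive multiple of $-\nabla(t-\hat\theta-M\hat P)$. The derivative of $t-\hat\theta-M\hat P$ along $F(\cdot,0)$ is an affine function of $X$. By (11), it equals $1$ whenever $X$ is the list of monomials at some point $(t,s,Y,J)$. Since monomials are linearly independent, it equals $1$ everywhere. So (A2) holds here too.

*Step 4: the first problem.* Use choice (I), with $c_1=c_2=0$, $\sigma_1=16\log_23-11$ and $\sigma_2=5$. By scaling, $\alpha_{i,k}$ is a positive constant times $2^{-k(11+\sigma_i)/16}$. This power is $3^{-k}$ for $i=1$ and $2^{-k}$ for $i=2$. Choose $\lambda_1,\lambda_2$ so that

$$E=\Big\{\Big(4-2\sum a_k3^{-k},\ 1+\sum a_k2^{-k}\Big):\ a_k\in\{0,1\}\Big\}.$$

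Then $\tau_1(K)=4-2\sum a_k3^{-k}$, where $(a_k)$ is the lexicographically largest binary expansion of $K-1$. This function is strictly decreasing. It is left continuous except at the points $1+j2^{-k}$, with $j$ odd and $k\ge1$, where its jump is

$$2\cdot3^{-k}-2\sum_{l>k}3^{-l}=3^{-k}.$$

Lemma 3.2 now gives (i).

*Step 5: the second problem.* Use choice (II), with $(\sigma_1,c_1)=(5,\log2)$ and $(\sigma_2,c_2)=(24,\log4)$. The substitution $1/s=k+r$ gives $\alpha_{1,k}=2^{-k}\mu_k$ and $\alpha_{2,k}=4^{-k}\nu_k$, where

$$\mu_k=\int_0^1\frac{2^{1-r}\sin^4(\pi r)}{(k+r)^{17}}\,dr,\qquad \nu_k=\int_0^1\frac{4^{1-r}\sin^4(\pi r)}{(k+r)^{36}}\,dr.$$

Both sequences decrease. Also $\mu_k-\mu_{k+1}\ge ck^{-18}$ and $ck^{-36}\le\nu_k\le4k^{-36}$ for some $c>0$.

Let two digit sequences first differ at $k$, with $a_k=0$ and $a'_k=1$, and put $\Delta_i:=\sum_l(a'_l-a_l)\alpha_{i,l}$. Then

$$\Delta_1\ge2^{-k}(\mu_k-\mu_{k+1})\ge c\,2^{-k}k^{-18},\qquad \tfrac23\alpha_{2,k}\le\Delta_2\le\tfrac43\alpha_{2,k}.\tag{15}$$

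In particular, $\Delta_1\ge c'\sqrt{\Delta_2}$ with $c'>0$ independent of the sequences.

Fix $\lambda_1:=1/\sum_k\alpha_{1,k}$ and take $\lambda_2$ small. Then $E=\{(\vartheta(\kappa),\kappa):\kappa\in\mathcal C\}$, where

$$\mathcal C=\Big\{1+\lambda_2\sum a_k\alpha_{2,k}\Big\}\subset[1,2]$$

is a Cantor set, $\vartheta$ is continuous, and $\vartheta(\kappa)-\vartheta(\kappa')\ge2\sqrt{\kappa'-\kappa}$ for $\kappa<\kappa'$.

By (8), $\tau_2$ is continuous off $\mathcal C$. It jumps by at least $\sqrt{|I|}$ at the right end point of each bounded complementary interval $I$. These end points are dense in $\mathcal C$. By Lemma 3.2, the closure of $\mathcal G\cap\,]1,2]$ is $\mathcal C$.

Corollary 1 gives $\dim_H\mathcal C\le1/2$. For the reverse inequality, consider the probability measure on $\mathcal C$ for which the digits are independent and uniform. By (15), an interval $I$ with

$$\tfrac23\lambda_2\alpha_{2,k+1}\le|I|<\tfrac23\lambda_2\alpha_{2,k}$$

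contains only points of $\mathcal C$ that share their first $k$ digits. Its measure is therefore at most $2^{-k}\le C_d|I|^d$, for every $0<d<1/2$. The mass distribution principle yields $\dim_H\mathcal C\ge1/2$. $\square$

**Remark 2.** If $\sigma_1$ and $\sigma_2$ are exchanged in Step 4, then $T(K)=T_{ac}(K)=4-\mathfrak c(K-1)$ on $]1,2]$, where $\mathfrak c$ is the Cantor function. So, under Petrov's condition, the minimum time of a bilinear system with a polyhedral target can be a nonconstant, continuous, singular function of the budget.

**Remark 3.** These systems have large dimension and a specially chosen initial state, and they use the ordinary control in an essential way. We make no claim about generic data, or about polynomial systems without ordinary controls.

### 4.3. Proof of Proposition 1

*Proof of (i).* Given $(a_k)$, take $S=1$, $Z=\zeta$, and $y=a_kh$ on $I_k$. Since $h$ vanishes at each $s_k$, the function $y$ is Lipschitz, uniformly in $(a_k)$.

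Fix $i$ and let $H:=s\nabla_Z\Psi_i(\zeta,y)$. Since $\Psi_i$ is homogeneous of degree five and $\zeta,y=O(s^2)$, we have $|H|\le Cs^3$. Define

$$\Lambda^i_j(s):=-s^{-3-\bar\sigma_j}\int_0^s r^{1+\bar\sigma_j}\,e^{\bar c_j(1/s-1/r)}H_j(r)\,dr.$$

Differentiation gives $\mathcal M\Lambda^i=H$. The exponential has modulus at most $1$, so $|\Lambda^i|\le Cs^2$. The equation $\mathcal M\Lambda^i=H$ then shows that $(\Lambda^i)'$ is bounded, uniformly in $(a_k)$.

Fix $L$ larger than the Lipschitz constants of all these paths and of $h$ on $[0,4]$. On these paths $P=0$. Since $\Phi(h,0)=0$ and $\Phi(h,h)=h^4$, we also have $R_i=\sum a_k\alpha_{i,k}$.

*Proof of (ii).* All $L$-paths are uniformly bounded, and the constants below do not depend on the path. Let $e:=Z-\zeta$, and let $\|\cdot\|$ be the norm of $L^2(0,S)$.

*Step 1.* Since $\zeta$ is bounded on $[0,4]$ and smooth near $1$, we have $|e(S)-\hat e|\le C(S-1)^2$. Thus

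$$|e(S)-\hat e|\le CP,\qquad |e(S)|^2\le CP.\tag{16}$$

Integration by parts gives

$$\sum_j\int_0^S\big((3+2\operatorname{Re}\sigma_j)s^2+2s\operatorname{Re}c_j\big)|e_j|^2\,ds=S^3|e(S)|^2-2\int_0^S s\langle e,\mathcal Le\rangle\,ds.$$

Since $\mathcal Le=\mathcal LZ$, it follows that $7\|se\|^2\le CP+2\|se\|\sqrt P$. Hence

$$\|se\|^2\le CP.\tag{17}$$

Put $r_i:=\mathcal M\Lambda^i-s\nabla_Z\Psi_i(Z,y)$, so that $\|r_i\|^2\le P$. By (10),

$$R_i=S^3\langle\Lambda^i(S),\hat e-e(S)\rangle-\int_0^S\langle r_i,se\rangle\,ds+\int_0^S s^2\big(\Psi_i(Z,y)-\langle\nabla_Z\Psi_i(Z,y),e\rangle\big)\,ds.$$

The first two terms are $O(P)$, by (16) and (17). By Taylor's formula, the last bracket equals $\Psi_i(\zeta,y)+O(|e|^2)$. Therefore

$$\Big|R_i-\int_0^S s^2\zeta_i\,\Phi(h,y)\,ds\Big|\le CP.\tag{18}$$

Let $Q:=y^2(y-h)^2$. From $y(y-h)=y(y-\operatorname{Im}Z_0)+y\operatorname{Im}e_0$ and (17), we also get

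$$\int_0^S s^2Q\,ds\le CP.\tag{19}$$

*Step 2.* We now read one digit from each interval $I_k':=I_k\cap[0,S]$. Put $\varepsilon_k:=\int_{I_k'}Q\,ds$. Where $h\ne0$, let $q:=y/h$. Set $a(s):=0$ if $q\le1/2$, and $a(s):=1$ otherwise. We have

$$\Phi(h,y)=h^4q^2(3-2q),\qquad h^4-\Phi(h,y)=h^4(1-q)^2(1+2q),\qquad Q=h^4q^2(1-q)^2.$$

For $q\le1/2$ one has $0<3-2q\le8(1-q)^2$. For $q\ge1/2$ one has $0<1+2q\le8q^2$. Hence

$$|\Phi(h,y)-a(s)h^4|\le8Q.\tag{20}$$

Suppose that $q(\bar s)=1/2$ at a point $\bar s\in I_k'$ interior to $I_k$, and put $\eta:=|h(\bar s)|$. Since $h(s_k)=0$, we have $\bar s-s_k\ge\eta/L$. So $[\bar s-\eta/(8L),\bar s]\subset I'_k$, and on this interval $|y|\ge\eta/4$ and $|y-h|\ge\eta/4$. It follows that $\eta^5\le C\varepsilon_k$. By (9),

$$d_k(\bar s)\le\delta_k:=(C\varepsilon_k)^{1/5}/s_k.$$

Thus the continuous function $q$ avoids $1/2$ on the interval $\{s\in I_k':d_k(s)>\delta_k\}$. On that interval $a(s)$ has a constant value $a_k$. If the interval is empty, put $a_k:=0$. On the rest of $I'_k$, the bound $|h|\le Ld_k$ shows that the integral of $h^4$ is at most $C\delta_k^5$. Together with (20), this gives

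$$\int_{I_k'}|\Phi(h,y)-a_kh^4|\,ds\le Cs_k^{-5}\varepsilon_k.$$

Using (9) and (19), we conclude that

$$\sum_k\int_{I_k'}s^2\zeta_i\,|\Phi(h,y)-a_kh^4|\,ds\le C\sum_ks_k^2\varepsilon_k\le CP.\tag{21}$$

The digits $a_k$ are the same for $i=1$ and $i=2$.

*Step 3.* It remains to account for the interval between $S$ and $1$. There $|h|\le L|S-1|$, and both $\Phi(h,y)$ and $h^4$ contain the factor $h$. Hence, if $S>1$, the integral of $s^2\zeta_i|\Phi(h,y)|$ over $[1,S]$ is at most $C(S-1)^2\le CP$. If $S<1$, the same bound holds for the integral of $s^2\zeta_ih^4$ over $[S,1]$. Combining this with (18) and (21), we obtain

$$\Big|R_i-\sum_ka_k\alpha_{i,k}\Big|\le CP\qquad(i=1,2).\qquad\square$$

## References

[1] S. M. Bates and A. Norton, On sets of critical values in the real line, *Duke Math. J.* **83** (1996), 399–413.

[2] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

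[3] J. H. G. Fu, Tubular neighborhoods in Euclidean spaces, *Duke Math. J.* **52** (1985), 1025–1046.

[4] A. J. Krener, Bilinear and nonlinear realizations of input-output maps, *SIAM J. Control* **13** (1975), 827–834.

[5] I. Kupka, Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds, *Proc. Amer. Math. Soc.* **16** (1965), 954–957.

[6] A. Lerario, L. Rizzi and D. Tiberio, Sard properties for polynomial maps in infinite dimension, arXiv:2407.02296.

[7] A. Lerario, L. Rizzi and D. Tiberio, A sub-Riemannian endpoint map with no regular values, arXiv:2609.05991.

[8] S. Łojasiewicz, Jr. and H. J. Sussmann, Some examples of reachable sets and optimal cost functions that fail to be subanalytic, *SIAM J. Control Optim.* **23** (1985), 584–598.

[9] M. Motta, Minimum time problem with impulsive and ordinary controls, *Discrete Contin. Dyn. Syst.* **38** (2018), doi:10.3934/dcds.2018252.

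[10] M. Motta, M. Palladino and F. Rampazzo, Unbounded control, infimum gaps, and higher order normality, *SIAM J. Control Optim.* **60** (2022), 1436–1462.

[11] M. Motta, M. Palladino and F. Rampazzo, Higher-order normality and no-gap conditions in impulsive control with $L^1$-control topology, arXiv:2603.06427.

[12] M. Motta, M. Palladino and F. Rampazzo, Minimizers that are not impulsive minimizers and higher order abnormality, arXiv:2603.11302.

[13] M. Motta, F. Rampazzo and R. Vinter, Normality and gap phenomena in optimal unbounded control, *ESAIM Control Optim. Calc. Var.* **24** (2018), 1645–1673.

[14] N. A. Pierce and M. B. Giles, Adjoint recovery of superconvergent functionals from PDE approximations, *SIAM Rev.* **42** (2000), 247–264.

[15] B. Wang and I. Zelenko, An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps, arXiv:2610.24080.
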